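# Error bounds, tight up to constants, for arbitrary reconstruction attacks on log-concave data under log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo, Wu and Li bounded the error with which spectral filtering recovers additively perturbed data. Their lower bound constrains only low-rank estimates, and they left non-Gaussian noise for future work. We bound the error of every attack. Let the records be i.i.d. and log-concave, with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let the noise entries be i.i.d. with a log-concave density of variance $\sigma^2$. Then the mean squared error per record is at least a universal constant times $\min_k\{\sum_{i>k}\lambda_i+n\,\omega(k/n)^2\}$, where $\omega$ is the Hellinger modulus of the noise. An attacker who knows the covariance matches this up to a universal constant, on average over the orientation of the principal axes. For uniform noise the second term has order $\sigma^2k^2/n$, against $\sigma^2k$ for spectral filtering. For each fixed covariance we also determine the optimal error, up to universal constants, in a loss adapted to the noise. For uniform noise this loss is equivalent to absolute error.

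**Keywords** Privacy preserving data mining · Reconstruction attack · Log-concave distribution · Hellinger modulus

## 1 Introduction

The owner of a table $U$ with $m$ records and $n$ numerical attributes may protect it by releasing $\tilde U=U+V$, where $V$ is random noise. Spectral filtering [12, 14] attacks this release by projecting each record onto $k$ leading principal components. Guo, Wu and Li [11] bounded the error of the resulting estimate $\hat U$ from both sides. Their lower bound, proposed as a guide for choosing the noise, is the distance from $U$ to the matrices of rank $k$.

That bound does not constrain estimates of higher rank, and it vanishes for data of rank $k$ however much noise is added. It also ignores the shape of the noise distribution, and [11] closes by asking about uniform, Poisson and other noise. We study the question that combines these points: *given the spectrum of the data and the distribution of the noise, what error can the owner guarantee against every attack?*

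Without an assumption on the shape of the data, the answer is zero (Example 2). We answer the question up to universal constants for i.i.d. log-concave records and i.i.d. log-concave noise. Such records include Gaussian vectors and uniform distributions on arbitrary convex bodies. Such noise includes the Gaussian, Laplace, triangular, exponential and uniform laws. The answer is

$$R=\min_{0\le k\le n}\Big\{\sum_{i>k}\lambda_i+n\,\omega(k/n)^2\Big\},\tag{1}$$

with $\omega$ as in Definition 2. The first term is the quantity in the lower bound of [11]. The second is the protection that the noise provides. Under these assumptions we prove the following.

- Every attack has mean squared error at least $cR$ per record, in every orientation of the data (Result 2).
- An attacker who knows the covariance achieves $CR$ on average over orientations (Result 1). Hence no guarantee stated in terms of the spectrum can be larger in order.
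- The largest factor by which an attack can beat spectral filtering has order $\sigma^2/(n\,\omega(1/n)^2)$. For uniform noise this has order $n$ (Corollary 1).
- For every fixed covariance, the optimal error in a loss adapted to the noise is given by an explicit formula, up to universal constants. Here the noise law may vary between attributes (Result 3).

The main difficulty is the lower bound. The slicing theorem [15] controls the entropy of a log-concave vector only up to an additive $Cn$, whereas $R$ is governed by an effective dimension that can be far smaller than $n$. We give the attacker an additional Gaussian observation, tuned so that the release adds little further information. We then apply the slicing theorem only to the leading components and to those that the attacker estimates unusually well.

Section 2 fixes the model, and Sect. 3 defines the quantities that measure the noise. Section 4 proves the bounds and Sect. 5 gives examples. Related work is discussed in Sect. 6, and Sect. 7 concludes.

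## 2 Preliminaries

We write $u,v,\tilde u,\hat u\in\mathbb R^n$ for one row of $U,V,\tilde U,\hat U$, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $ca\le b\le Ca$. Differential entropy is $h$ and mutual information is $I(\cdot\,;\cdot)$.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $A$ | covariance matrix of a record |
| $\lambda_1\ge\dots\ge\lambda_n$ | eigenvalues of $A$ |
| $\tau_k$ | $\sum_{i>k}\lambda_i$ |
| $F_k$ | span of $k$ leading eigenvectors of $A$ |
| $\mathrm{err}(u)$ | least mean squared error of any estimate of $u$ from $\tilde u$ |

A distribution is *log-concave* if it has a density with concave logarithm on some affine subspace. We use two assumptions.

**(D)** The records are i.i.d. and log-concave, with mean zero and covariance $A$.

**(N)** The entries of $V$ are independent of each other and of $U$. Those in column $j$ have a log-concave density $f_j$ with mean zero and variance $\sigma_j^2$.

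The noise is *i.i.d.* if all $f_j$ equal one density $f$, of variance $\sigma^2$. An attack is any measurable, possibly randomized, function of $\tilde U$.

**Definition 1** A subspace $F\subseteq\mathbb R^n$ is *$\alpha$-spread*, for $0<\alpha\le1$, if $\|p\|_1\ge\alpha\sqrt n\,|p|$ for all $p\in F$.

We use the following known facts.

1. Log-concavity is preserved by linear maps, by independent products, and by reweighting with a log-concave likelihood. Marginals of log-concave functions are log-concave [17].
2. A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$. If it is centered, then $\mathbb E e^{c|\xi|/s}\le e$ [17]. Consequently every log-concave vector satisfies $\mathbb E|x|^4\le C(\mathbb E|x|^2)^2$.
3. (Slicing theorem [15, Eqs. (3), (6)].) A log-concave vector $x\in\mathbb R^q$ with nonsingular covariance $\Sigma$ satisfies $h(x)\ge\frac12\log\det\Sigma-Cq$.
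4. (Kashin's theorem, see [2].) For a universal $\alpha_0>0$, a uniformly random subspace of dimension at most $n/2$ is $\alpha_0$-spread with probability at least $1-Ce^{-cn}$.

## 3 Reconstruction methods and the strength of the noise

### 3.1 Spectral filtering with many records

As in [11], we have tables with many records in mind. Under i.i.d. noise the released records have covariance $A+\sigma^2I$, so the attacker learns $A$ as $m\to\infty$. We therefore treat $A$ as known. Projecting $\tilde u$ onto $F_k$ gives mean squared error $\tau_k+k\sigma^2$. Strategy 2 of [11] selects the best $k$ and attains

$$R_{\rm SF}=\min_{0\le k\le n}\{\tau_k+k\sigma^2\}.$$

This depends on the noise only through its variance. Our lower bounds hold for every $m$, even if the attacker knows the entire distribution of the records.

### 3.2 Quantifying the noise

**Definition 2** For a log-concave density $f$ with variance $\sigma^2$, put $f_t(y)=f(y-t)$ and

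$$\eta(t)=1-\int\sqrt{ff_t}=\tfrac12\big\|\sqrt f-\sqrt{f_t}\big\|_2^2 .$$

The *Hellinger modulus* of $f$ and its *adapted loss* are

$$\omega(s)=\max\{t\in[0,\sigma]:\eta(t)\le s\},\qquad 
\ell(t)=\inf_{a\in\mathbb R}\Big\{-\log(1-\eta(a))+\frac{|t-a|}{\sigma}\Big\}.$$

For $x\in\mathbb R^n$ put $L(x)=\sum_j\ell_j(x_j)$, where $\ell_j$ is the adapted loss of $f_j$.

The loss $\ell$ is a convex version of $\eta$. It is equivalent to the Huber loss for Gaussian noise, and to $|t|/\sigma$ for uniform or exponential noise.

**Proposition 1** *The functions $\eta$ and $\ell$ are even, continuous and nondecreasing on $[0,\infty)$, and $\ell$ is convex. Moreover:*

(a) *$\eta(Kt)\le4K^2\eta(t)$ for $K\ge1$, and $t^2/(10\sigma^2)\le\eta(t)\le t/\sigma$ for $0\le t\le\sigma$.*

(b) *$\eta(t)/4\le\ell(t)\le|t|/\sigma$ and $\ell(t)\ge\frac1{40}\min\{t^2/\sigma^2,|t|/\sigma\}$ for all $t$. Also $\ell\le40\eta$ on $[0,\sigma]$.*

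(c) *$\ell(s)\le C(1+s^2/t^2)\,\ell(t)$ for all $s$ and all $t>0$.*

(d) *For $0\le s\le1$, we have $\sigma s\le\omega(s)\le\sigma\sqrt{10s}$ and $\ell(\omega(s))\asymp s$.*

*Proof* See the Appendix. □

Convexity and (c) give $L(x+y)\le C(L(x)+L(y))$.

## 4 Bound analysis

### 4.1 Upper bound analysis

The attack keeps the subspace of spectral filtering, but replaces the projection by a tournament of robust tests, following Birgé [4].

**Proposition 2** *Assume (N). For each subspace $F$ of dimension $k$ there is an attack $\tilde u\mapsto\hat u\in F$ such that, for every fixed $u\in\mathbb R^n$ and every $p\in F$,*

$$\mathbb E\,L(\hat u-u)^2\le C\,\big(k+L(u-p)\big)^2 .$$

*Proof* If $k=0$, output $0$. Let $k\ge1$. Lemma 1 in the Appendix supplies test statistics $\phi_j$. Say that $p'$ *beats* $p$ if $\prod_j\phi_j(\tilde u_j;p_j,p'_j)\ge1$. Of any two points, at least one beats the other. By independence and Markov's inequality,

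$$\Pr(p'\text{ beats }p)\le\exp\{CL(u-p)-cL(p'-p)\}.\tag{2}$$

The set $\{p\in F:L(p)\le k\}$ is the unit ball of a norm on $F$. Let $\mathcal N\subset F$ be a maximal set with pairwise distances greater than 1 in this norm. For $K\ge1$, convexity shows that $L(p)\le Kk$ forces $p$ to have norm at most $K$. Comparing volumes, for every $p_0\in\mathcal N$,

$$\#\{p'\in\mathcal N:L(p'-p_0)\le Kk\}\le(1+2K)^k.\tag{3}$$

For $p_0\in\mathcal N$, let $T(p_0)$ be the supremum of $L(p'-p_0)$ over those $p'\in\mathcal N$ that beat $p_0$. The attack outputs the first point $\hat u$, in a fixed enumeration of $\mathcal N$, with $T(\hat u)\le\inf T+1$. One of $\hat u$ and $p_0$ beats the other, so

$$L(\hat u-p_0)\le T(p_0)+1\qquad\text{for every }p_0\in\mathcal N.$$

Put $\delta=k+L(u-p)\ge1$. Choose $p_0\in\mathcal N$ with $L(p-p_0)\le k$, so that $L(u-p_0)\le C\delta$. By (2) and (3), the probability that $p_0$ is beaten by some $p'$ with $K\delta<L(p'-p_0)\le2K\delta$ is at most

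$$(1+4K\delta/k)^k e^{C\delta-cK\delta}\le\big((1+4K)e^{C-cK}\big)^{\delta}\le e^{-cK/2},$$

once $K$ exceeds a universal constant. Summing over dyadic values of $K$ gives $\mathbb E\,T(p_0)^2\le C\delta^2$. Finally, $L(\hat u-u)\le C(T(p_0)+\delta)$. □

**Result 1** (Upper bound) *Let the noise be i.i.d. and satisfy (N). Let $u$ be any random record with mean zero and covariance $A$, not necessarily log-concave.*

(a) *If $F_k$ is $\alpha$-spread, then $\mathrm{err}(u)\le C\alpha^{-2}\big(\tau_k+n\,\omega(k/n)^2\big)$.*

(b) *If $Q$ is a uniformly random orthogonal matrix, then $\mathbb E_Q\,\mathrm{err}(Qu)\le CR$.*

*The attacks use only $f$ and the covariance of the record being attacked.*

*Proof* (a) The case $k=0$ is immediate, so let $k\ge1$. Condition on $u$, let $p$ be its orthogonal projection onto $F_k$, and put

$$t=\max\{\omega(k/n),\,|u-p|/\sqrt n\}.$$

Proposition 1(c,d) gives $k+L(u-p)\le Cn\ell(t)$. So the attack of Proposition 2 satisfies $\mathbb E\,L(\hat u-p)^2\le C(n\ell(t))^2$. Since $\hat u-p\in F_k$, Jensen's inequality gives

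$$L(\hat u-p)\ge n\,\ell\big(\|\hat u-p\|_1/n\big)\ge n\,\ell\big(\alpha|\hat u-p|/\sqrt n\big).$$

Convexity gives $s/t\le1+\ell(s)/\ell(t)$ for $s\ge0$. Hence $\mathbb E|\hat u-p|^2\le C\alpha^{-2}nt^2$. Now average over $u$ and use $\mathbb E|u-p|^2=\tau_k$.

(b) Let $k$ attain the minimum in (1). We may assume $k\ge1$. Proposition 1(d) gives $\sigma^2k^2/n\le n\,\omega(k/n)^2$. If $k>n/2$, projection therefore already has error $\tau_k+k\sigma^2\le2R$.

If $k\le n/2$, use (a) when $QF_k$ is $\alpha_0$-spread, and use projection otherwise. By Fact 4, the second case contributes at most $\tau_k+Ce^{-cn}k\sigma^2\le\tau_k+C\sigma^2k^2/n\le CR$. □

### 4.2 Lower bound analysis

Let $D=\mathrm{diag}(\rho_1,\dots,\rho_n)$ with all $\rho_j>0$. Besides $\tilde u$, we give the attacker the *hint*

$$w=u+D^{1/2}z,\qquad z\sim N(0,I)\text{ independent of }(u,v).$$

The residual $r=u-A(A+D)^{-1}w$ of the best linear estimate from $w$ is centered and log-concave. Its covariance is $M=A-A(A+D)^{-1}A$. Put

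$$t_j=\sqrt{M_{jj}},\qquad d=\sum_j t_j^2/\rho_j,\qquad \zeta_j=\mathrm{Var}(u_j\mid w,\tilde u).$$

The number $d$ is the effective dimension of the data at the resolution of the hint. Since $\zeta_j\le\mathbb E[r_j^2\mid w,\tilde u]$, Fact 2 gives

$$\mathbb E\zeta_j^2\le Ct_j^4.\tag{4}$$

**Proposition 3** *Assume (D) and (N), with $A\neq0$. If $\sum_j\ell_j(t_j)\le\kappa d$, then*

$$\sum_j\mathbb E\zeta_j/\rho_j\ge c_\kappa d,$$

*where $c_\kappa>0$ depends only on $\kappa$.*

*Proof* Given $w$, the vector $\tilde u$ is a translate of $r+v$. Subadditivity of entropy and Lemma 2 in the Appendix give

$$I(u;\tilde u\mid w)=h(\tilde u\mid w)-h(v)\le\sum_j\big[h(r_j+v_j)-h(v_j)\big]\le C\kappa d.$$

Let $x=D^{-1/2}u$, and let its covariance $\Sigma$ have eigenvalues $\mu_i$. Then $D^{-1/2}MD^{-1/2}=\Sigma(I+\Sigma)^{-1}$ has eigenvalues $\nu_i=\mu_i/(1+\mu_i)$, which sum to $d$. The Gaussian bound on $h(w)$ gives $I(x;w)\le\frac12\sum_i\log(1+\mu_i)$. Therefore

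$$I(x;w,\tilde u)\le\tfrac12\sum_i\log(1+\mu_i)+C\kappa d.\tag{5}$$

Write $x_i$ for the coordinates of $x$ in an orthonormal eigenbasis of $\Sigma$, and put $\varepsilon_i=\mathbb E\,\mathrm{Var}(x_i\mid w,\tilde u)$. Then $\varepsilon_i\le\nu_i$ and $\sum_i\varepsilon_i=\sum_j\mathbb E\zeta_j/\rho_j$. For a constant $K>1$ to be chosen, define

$$B_0=\{i:\mu_i\ge1\},\qquad B_1=\{i:\varepsilon_i<\nu_i/K\},\qquad B=B_0\cup B_1 .$$

We have $|B_0|\le2d$, and $\mu_i>0$ for all $i\in B$. We claim that $|B_1|\le d/2$ for a suitable $K$, and may assume that $B$ is nonempty.

The marginal $x_B$ is log-concave. The Gaussian bound on conditional entropy and Fact 3 give

$$\tfrac12\sum_{i\in B}\log(2\pi e\,\varepsilon_i)\ge h(x_B\mid w,\tilde u)\ge\tfrac12\sum_{i\in B}\log\mu_i-C|B|-I(x;w,\tilde u).$$

Insert (5), and use $\log(1+\mu_i)\le2\nu_i$ for $i\notin B$. This yields

$$\sum_{i\in B}\log\frac{\nu_i}{\varepsilon_i}\le C|B|+C(1+\kappa)d.$$

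Every term on the left is nonnegative, and those in $B_1$ exceed $\log K$. Since $|B|\le|B_1|+2d$, we obtain

$$|B_1|\,(\log K-C)\le C(1+\kappa)d.$$

This proves the claim for $K$ large enough in terms of $\kappa$. Finally, each $\nu_i\le1$, so $\sum_i\varepsilon_i\ge(d-|B_1|)/K\ge d/(2K)$. □

**Result 2** (Lower bound) *Assume (D) and (N), with i.i.d. noise. Then*

$$\mathrm{err}(u)\ge cR.$$

*Moreover, for every $m$ and every attack, with probability at least $1-e^{-cm}$ there are at least $cm$ records with squared error at least $cR$. On that event $\|\hat U-U\|_F^2\ge c^2mR$.*

*Proof* Assume $R>0$. Take $D=\rho I$, and put

$$S=\mathrm{tr}\,M=\sum_i\frac{\lambda_i\rho}{\lambda_i+\rho}=\rho d.$$

As $\rho$ ranges over $(0,\infty)$, $S$ ranges over $(0,\mathrm{tr}A)$. The choice $k=0$ in (1) shows $R\le\mathrm{tr}A$, so we can choose $\rho$ with $S=R/4$.

Let $k$ be the number of eigenvalues above $\rho$. Then $k\le2d$ and $\tau_k\le2S=R/2$. By (1), $n\,\omega(k/n)^2\ge R/2$. Hence $t=\sqrt{S/n}$ is at most $\omega(k/n)$. Since $\sum_jt_j^2=nt^2$, Proposition 1(c,d) gives

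$$\sum_j\ell(t_j)\le Cn\,\ell(t)\le Ck\le Cd.$$

Proposition 3 now shows that $\zeta=\sum_j\zeta_j$ has mean at least $c\rho d=cS$. Withholding the hint cannot reduce the optimal error, so $\mathrm{err}(u)\ge\mathbb E\zeta\ge cR$.

For the second statement, (4) gives $\mathbb E\zeta^2\le CS^2$. The Paley–Zygmund inequality then gives $\Pr(\zeta\ge cR)\ge c$. Given $(w,\tilde u)$, the record is log-concave. By Fact 2 and Paley–Zygmund again, every $a\in\mathbb R^n$ satisfies

$$\Pr\big(|u-a|^2\ge\zeta/2\ \big|\ w,\tilde u\big)\ge c.$$

Draw an independent hint for each record. Condition on all hints, on $\tilde U$, and on the attacker's randomness. Then $\hat U$ is fixed and the records are independent. Their values of $\zeta$ are i.i.d. before the conditioning. So the number $N$ of records with squared error at least $cR$ satisfies $\mathbb Ee^{-N}\le(1-c)^m$. Markov's inequality completes the proof. □

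Rotation preserves log-concavity and the spectrum. By Results 1(b) and 2, the infimum of $\mathrm{err}(u)$ over log-concave records with a given spectrum therefore has order $R$.

This gives the owner a rule for choosing the noise level. Let $\omega_1$ be the modulus of the noise scaled to unit variance. For $0<\epsilon\le\mathrm{tr}A$, we have $R\ge\epsilon$ exactly when

$$\sigma^2\ge\max_{1\le k\le n}\frac{\epsilon-\tau_k}{n\,\omega_1(k/n)^2}.$$

We can also say how far spectral filtering can be improved.

**Corollary 1** *For i.i.d. noise satisfying (N), the supremum of $R_{\rm SF}/\mathrm{err}(u)$ over nonzero centered log-concave records in $\mathbb R^n$ has order*

$$\Gamma_n=\frac{\sigma^2}{n\,\omega(1/n)^2}.$$

*We have $1/10\le\Gamma_n\le n$. For a fixed $f$, the sequence $\Gamma_n$ is bounded if and only if $f$ has finite Fisher information.*

*Proof* The bounds on $\Gamma_n$ follow from Proposition 1(d). Put $t=\omega(1/n)$. For $4\le k\le n$, Proposition 1(a) gives $\eta(\sqrt k\,t/2)\le k/n$, and Proposition 1(d) gives $\sqrt k\,t/4\le\sigma$. Hence $\omega(k/n)\ge\sqrt k\,t/4$. The same holds for $k<4$ by monotonicity. Thus $R\ge R_{\rm SF}/(16\Gamma_n)$, and Result 2 bounds the supremum from above.

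For the reverse bound, take a Gaussian record on the line through $(1,\dots,1)$, with $\lambda_1=\sigma^2$. This line is 1-spread. So $R_{\rm SF}=\sigma^2$, while $\mathrm{err}(u)\le Cnt^2$ by Result 1(a).

Finally, $\Gamma_n$ is bounded exactly when $\eta(t)=O(t^2)$ as $t\to0$. This says that $\sqrt f$ has a square-integrable weak derivative, which is finiteness of the Fisher information. □

### 4.3 Two-sided bound for a fixed covariance

Under non-Gaussian noise, the optimal squared error for a particular orientation is not determined by $A$ (Example 1). The optimal error in the adapted loss is determined by $A$, up to constants. For an $n\times n$ matrix $G$, let

$$s_j(G)^2=\big[(I-G)A(I-G)^{\mathrm T}\big]_{jj}.$$

This is the variance left in attribute $j$ when $u$ is approximated by $Gu$.

**Result 3** (Two-sided bound) *Assume (D) and (N). The densities $f_j$ may differ. Then*

$$\inf_{\hat u}\ \mathbb E\,L(\hat u-u)\ \asymp\ \Delta:=\inf_G\Big\{\mathrm{rank}\,G+\sum_j\ell_j\big(s_j(G)\big)\Big\}.$$

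*In particular, for i.i.d. uniform or exponential noise,*

$$\inf_{\hat u}\ \mathbb E\|\hat u-u\|_1\ \asymp\ \inf_G\Big\{\sigma\,\mathrm{rank}\,G+\sum_js_j(G)\Big\}.$$

*Proof* For the upper bound, apply Proposition 2 with $F$ the range of $G$ and $p=Gu$. Proposition 1(c) gives $\mathbb E L(u-Gu)\le C\sum_j\ell_j(s_j(G))$.

For the lower bound, discard attributes with $A_{jj}=0$. If none remain, then $\Delta=0$. Otherwise we seek a hint with

$$\ell_j(t_j)=t_j^2/\rho_j\qquad\text{for all }j.\tag{6}$$

Consider the map $\rho\mapsto(t_j^2/\ell_j(t_j))_j$ on $[\epsilon,1/\epsilon]^n$. On this cube $\epsilon A/(\lambda_1+\epsilon)\preceq M\preceq A$, so the map is continuous. By Proposition 1(b), its $j$th coordinate lies between

$$\sigma_j\sqrt{\epsilon A_{jj}/(\lambda_1+\epsilon)}\qquad\text{and}\qquad40\sigma_j\max\{\sigma_j,\sqrt{A_{jj}}\}.$$

For small $\epsilon$ it maps the cube into itself, and Brouwer's theorem gives (6). In particular, $\sum_j\ell_j(t_j)=d$.

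We first show that $\Delta\le Cd$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $D^{-1/2}AD^{-1/2}$ with eigenvalue at least 1. Take $G=D^{1/2}\Pi D^{-1/2}$. Then $\mathrm{rank}\,G\le2d$ and $(I-G)A(I-G)^{\mathrm T}\preceq2M$. So $s_j(G)\le\sqrt2\,t_j$, and $\Delta\le Cd$ by Proposition 1(c).

Next put $\xi_j=\zeta_j/t_j^2$. Proposition 3 and (6) give $\sum_j\ell_j(t_j)\,\mathbb E\xi_j\ge cd$. For $K\ge1$ we have $\xi_j\le K\min\{1,\xi_j\}+\xi_j^2/K$, and $\mathbb E\xi_j^2\le C$ by (4). Taking $K$ to be a large constant yields

$$\sum_j\ell_j(t_j)\,\mathbb E\min\{1,\xi_j\}\ge cd.\tag{7}$$

Given $(w,\tilde u)$, the attribute $u_j$ is log-concave with variance $\zeta_j$. By Fact 2, it differs from any estimate by at least $\sqrt{\zeta_j}/4$ with conditional probability at least $1/2$. Proposition 1(c) therefore gives

$$\mathbb E\,\ell_j(\hat u_j-u_j)\ge c\,\ell_j(t_j)\,\mathbb E\min\{1,\xi_j\}.$$

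Summing over $j$ and using (7), we get $\mathbb EL(\hat u-u)\ge cd\ge c\Delta$. □

## 5 Examples

### 5.1 Effect of the noise distribution

Table 2 follows from direct evaluation of $\eta$. For $0<t\le\sigma$, it has order $t^2/\sigma^2$, $(t/\sigma)^2\log(2\sigma/t)$ and $t/\sigma$ in the three rows respectively.

**Table 2** Orders of magnitude for i.i.d. noise of variance $\sigma^2$, with $1\le k\le n$

| Noise | $n\,\omega(k/n)^2$ | $\Gamma_n$ |
|---|---|---|
| Gaussian, Laplace, logistic | $\sigma^2k$ | $1$ |
| Triangular | $\sigma^2k/\log(2n/k)$ | $\log(2n)$ |
| Uniform, exponential | $\sigma^2k^2/n$ | $n$ |

By Proposition 1(d), the first and last rows are the two extremes among log-concave noises. The difference persists for data of full rank. If $\lambda_i=\sigma^2n\,i^{-3}$, spectral filtering has error of order $\sigma^2n^{1/3}$ under every noise in the table. Under uniform noise, the optimal error for randomly oriented log-concave data with this spectrum has order $\sigma^2$.

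### 5.2 Role of the assumptions

*Example 1 (The loss in Result 3 cannot be replaced by squared error.)* Let $g\sim N(0,I_q)$, let $\xi$ be an independent standard exponential variable, and put $s=|g|^2/2+\xi$. The density of $(g,s)$ is proportional to $e^{-s}\mathbf 1\{s\ge|g|^2/2\}$, which is log-concave. The variable $s$ is uncorrelated with $g$ and has variance $q/2+1$.

Form a record from $q^2$ copies of each $g_i$, followed by the standardized value of $s$. Thus $n=q^3+1$. Let the noise be uniform on $[-1,1]$.

The midrange $\hat g_i$ of the released copies of $g_i$ has mean squared error at most $2/q^4$. The total error on all the copies is therefore at most $2/q$. Also $\mathbb E(|\hat g|^2/2-s)^2\le C$, so the last attribute is recovered with error $C/q$. Hence $\mathrm{err}(u)\le Cn^{-1/3}$.

For the Gaussian record with the same covariance, the last attribute is independent of the others, so $\mathrm{err}(u)\ge c$.

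*Example 2 (The data need a shape assumption.)* Let $u=g/\sqrt\epsilon$ with probability $\epsilon$, where $g\sim N(0,A)$, and let $u=0$ otherwise. The covariance is $A$. Output $\tilde u$ if $|\tilde u|>\epsilon^{-1/4}$, and output $0$ otherwise. The mean squared error is at most

$$\mathbb E\big[|v|^2\mathbf 1\{|v|>\epsilon^{-1/4}\}\big]+2\sqrt\epsilon+2\epsilon\,\mathbb E|v|^2,$$

which tends to zero with $\epsilon$.

*Example 3 (The noise needs a shape assumption.)* Let the noise be centered Poisson, and suppose that $A$ is singular. For almost every orientation, the kernel of $A$ contains a vector $a$ with rationally independent entries. Then $a^{\mathrm T}\tilde u=a^{\mathrm T}v$ determines $v$. In exact arithmetic, the attacker recovers $u$ without error.

## 6 Related work

Kargupta et al. [14] introduced spectral filtering. Huang et al. [12] studied a PCA attack and, for Gaussian data and noise, a Bayes attack. Gavish and Donoho [9] found the asymptotically optimal singular value threshold for signals of fixed rank. Their work, like [11], concerns spectral estimators and not arbitrary attacks.

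Agrawal and Aggarwal [1] proposed measuring privacy by conditional entropy. Maeng et al. [18] bound the error of arbitrary attacks through Fisher information, which is infinite for uniform noise. Hwang et al. [13] give spectrum-aware reconstruction bounds for instance encoders.

The closest lower bound we know is in Klartag and Lehec [15, Eq. (29)] and rests on Guan's estimate [10]. It amounts to the first assertion of Result 2 for identity covariance and Gaussian noise of a fixed variance. The information-theoretic reading of the slicing problem is developed by Bobkov and Madiman [6]. Marsiglietti and Kostina [19] use entropy bounds for log-concave laws in rate–distortion theory. The passage from entropy to estimation error in Proposition 3 is classical. The new steps are the tuning of the hint to the noise and the counting argument on $B$, which together handle arbitrary spectra and non-Gaussian noise.

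It is known that uniform noise permits faster recovery of a signal lying exactly in a subspace [20, 21, 22]. In particular, the bound of Powell and Whitehouse [20] for random frames corresponds to the rate $k^2/n$ in Table 2. The Hellinger modulus as a source of rates goes back to Donoho and Liu [8]. Proposition 2 adapts Birgé's estimator [4], with tests in the style of Baraud [3], and we claim no novelty for that method. For uniform noise, (6) is a regularized form of the equation for $\ell_1$ Lewis weights [7, 16].

## 7 Conclusion and future work

For i.i.d. log-concave records under i.i.d. log-concave noise, formula (1) gives, up to universal constants, the best guarantee against all attacks that the spectrum can provide. It also shows that equal variances do not give equal protection. Spectral filtering cannot tell uniform from Gaussian noise, yet the optimal errors can differ by a factor of order $n$.

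The constants are not optimized, and those in the lower bounds depend on the constant in the slicing theorem. The attack searches over a net, and we do not claim that it is efficient. Noise with attribute-dependent variance (Type 2 in [11]) is covered only by Result 3, in the adapted loss. Noise correlated across attributes (Type 3) is not covered, and finding the analogue of (1) for correlated log-concave noise is a natural next problem.

## Appendix: Proofs

**Proof of Proposition 1** The function $1-\eta$ is even and continuous, and it is log-concave by Fact 1. So $b=-\log(1-\eta)$ is even and convex, and $\eta$ is nondecreasing on $[0,\infty)$. As the infimal convolution of $b$ with $|\cdot|/\sigma$, the function $\ell$ is even, finite and convex. Hence it is continuous and nondecreasing on $[0,\infty)$.

(a) The function $\sqrt\eta$ is subadditive, so $\eta(Kt)\le\lceil K\rceil^2\eta(t)\le4K^2\eta(t)$. Unimodality and Fact 2 give

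$$\eta(t)\le\tfrac12\|f-f_t\|_1\le|t|\,\|f\|_\infty\le|t|/\sigma\qquad\text{for all }t.$$

Applying Cauchy–Schwarz to $t=\int(y-t/2)(f_t-f)\,dy$ gives $t^2\le(8\sigma^2+2t^2)\,\eta(t)$, which proves the lower bound.

(b) Taking $a=0$ in the definition gives $\ell(t)\le|t|/\sigma$. For any $a$, either $|a|\ge|t|/2$ or $|t-a|\ge|t|/2$. In the first case $b(a)\ge\eta(t)/4$, and in the second $|t-a|/\sigma\ge\eta(t)/2$. So $\ell\ge\eta/4$.

On $[0,\sigma/2]$ we have $\ell\le b\le2\eta$. On $[\sigma/2,\sigma]$ we have $\ell\le1\le40\eta$. The remaining bound follows from (a) for $|t|\le\sigma$, and from convexity for $|t|\ge\sigma$.

(c) It suffices to show $\ell(Kt)\le CK^2\ell(t)$ for $K\ge1$. If $Kt\le\sigma$, this follows from (a) and (b). Otherwise (b) gives

$$\ell(Kt)\le Kt/\sigma\le K^2\min\{t^2/\sigma^2,t/\sigma\}\le40K^2\ell(t).$$

(d) The bounds on $\omega$ follow from (a). Either $\eta(\omega(s))=s$, or $\omega(s)=\sigma$ and $1/10\le\eta(\sigma)\le s$. In both cases (b) gives $\ell(\omega(s))\asymp s$. □

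**Lemma 1** *Let $v$ have a centered log-concave density $f$. There are positive measurable functions $\phi(y;a,a')$ with $\phi(y;a',a)=1/\phi(y;a,a')$ such that, for all real $x,a,a'$,*

$$\mathbb E\,\phi(x+v;a,a')\le\exp\{C\ell(x-a)-c\,\ell(a'-a)\}.$$

*Proof* By Fact 2 there is a universal $\theta\in(0,1]$ with $\mathbb Ee^{2\theta|v|/\sigma}\le e$.

*Case 1: $|a-a'|>6\sigma/\theta$.* Put $\phi=\exp\{\theta(|y-a|-|y-a'|)/\sigma\}$. We have $|y-a|-|y-a'|\le2|y-a|-|a-a'|$, and $|x-a|/\sigma\le1+40\ell(x-a)$. Therefore

$$\log\mathbb E\phi\le3+80\ell(x-a)-\theta|a-a'|/\sigma\le80\ell(x-a)-\tfrac\theta2\,\ell(a'-a).$$

*Case 2: $|a-a'|\le6\sigma/\theta$.* Write $p=\sqrt{f_a}$, $q=\sqrt{f_{a'}}$ and $g=\sqrt{f_x}$. Put $\phi=(2q+p)/(2p+q)$, with $\phi=1$ where $p=q=0$. Then $\psi=\phi-1$ satisfies $|\psi|\le1$ and $|p\psi|\le|q-p|/2$. Subtracting $\frac16\int(q^2-p^2)=0$ gives

$$\int p^2\psi=-\int(q-p)^2\frac{4p+q}{6(2p+q)}\le-\tfrac16\|q-p\|_2^2 .$$

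Since $g^2-p^2=(g-p)^2+2p(g-p)$, we also have

$$\int(g^2-p^2)\psi\le\|g-p\|_2^2+\|g-p\|_2\|q-p\|_2\le4\|g-p\|_2^2+\tfrac1{12}\|q-p\|_2^2 .$$

Thus $\mathbb E\phi\le1+8\eta(x-a)-\frac16\eta(a'-a)$. By Proposition 1, $\eta(x-a)\le4\ell(x-a)$, and in this case $\eta(a'-a)\ge c\,\ell(a'-a)$. □

**Lemma 2** *Let $v$ have a centered log-concave density $f$. Let $\xi$ be independent of $v$, centered and log-concave, with variance $s^2$. Then*

$$h(\xi+v)-h(v)\le C\ell(s).$$

*Proof* The case $s=0$ is trivial. Fact 2 gives $h(v)\ge\log\sigma$. So if $s\ge\sigma$, the left side is at most $\frac12\log(4\pi e\,s^2/\sigma^2)\le Cs/\sigma\le C\ell(s)$.

Now let $0<s\le\sigma$. Let $g$ be the convolution of $f$ with the Laplace density $\gamma(z)=e^{-|z|/s}/(2s)$. We first show that $f\le Cg$.

The length $J(a)$ of the interval $\{f\ge e^{-a}\|f\|_\infty\}$ is concave and nondecreasing in $a\ge0$. Hence $J(a)\le\max\{1,a\}J(1)$, and

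$$1=\|f\|_\infty\int_0^\infty e^{-a}J(a)\,da\le2J(1)/\sigma .$$

For any $y$, the interval $\{f\ge f(y)/e\}$ therefore contains $y$ and has length at least $\sigma/2$. It extends at least $\sigma/4\ge s/4$ to one side of $y$, which gives $g(y)\ge cf(y)$.

Since $g(y-x)\le e^{|x|/s}g(y)$, it follows that $f_x/g\le Ce^{|x|/s}$. We now compare relative entropy with Hellinger distance, as in [5]. The inequality

$$r\log r-r+1\le(3+\log^+r)(\sqrt r-1)^2$$

follows from $\log\sqrt r\le\sqrt r-1$. Applying it to $r=f_x/g$, and then using Jensen's inequality and Proposition 1(a), gives

$$\mathrm{KL}(f_x\|g)\le C\Big(1+\frac{|x|}s\Big)\int\eta(x-z)\gamma(z)\,dz\le C\Big(1+\frac{|x|}s\Big)^3\eta(s).$$

Finally, $h(\xi+v)\le-\mathbb E\log g(\xi+v)$ and $\mathbb E|\xi|^3\le Cs^3$. Therefore

$$h(\xi+v)-h(v)\le\mathbb E\,\mathrm{KL}(f_\xi\|g)\le C\eta(s)\le C\ell(s).\qquad\square$$
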